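# Closing Information Relaxation Gaps by Enumeration in Stochastic Dynamic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** An information relaxation bounds the value of a stochastic dynamic program by solving a penalized deterministic problem in each simulated scenario. We study what can be computed from the $n$ best solutions of this inner problem. We assume finitely many action sequences, bounded rewards, and action-independent uncertainty that can be simulated from any history. The dimension of the uncertainty and the dependence across the $T$ periods are unrestricted. First, the $n$ best solutions define a hierarchy of upper bounds. For bounded penalties, level $n$ can be estimated to accuracy $\varepsilon$ with a number of simulations and inner solves polynomial in $n$, $T$ and $1/\varepsilon$. Second, if a penalty has duality gap $\Gamma$ and at most $n$ inner solutions lie within $\lambda$ of the inner optimum, the same effort yields a nonanticipative policy with loss at most $\Gamma/\lambda+\varepsilon$. Third, suppose a martingale penalty has gap at most $\Gamma$ from every history, and at most $n$ continuations ever lie within $4\Gamma$ of the inner optimum. Then the program can be solved to any accuracy $\varepsilon$ with $(2nT)^{O(\log(2/\varepsilon))}$ operations. An example shows that the exponent of $n$ in this last bound is optimal up to a factor of order $\log\log(1/\varepsilon)$.

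*Subject classifications:* dynamic programming; duality; simulation; computational complexity.

## 1. Introduction

Brown, Smith, and Sun (2010), hereafter BSS, bound the value of a stochastic dynamic program (DP) by showing the decision maker (DM) the future and charging a penalty for using it. When this bound is close to the value of a heuristic policy, the heuristic is certified. When a gap remains, BSS inspect the solutions of the inner problems and revise the policy or penalty by hand. They close by asking whether policies can be generated automatically from these solutions.

Deterministic optimization has a classical answer to the corresponding question. An optimal solution lies within the duality gap of the Lagrangian optimum, so one can close the gap by listing solutions of the relaxed problem in order (Handler and Zang 1980). The effort depends on the number of solutions inside the gap, however large the feasible set is. This argument does not carry over directly to a stochastic DP. Every scenario has its own list, the list depends on the future, and a policy must choose consistently across exponentially or infinitely many scenarios.

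In this paper, we show that enumeration nevertheless works, provided that scenarios can be simulated from any history and inner solutions can be ranked. The $n$ best inner solutions give a stronger dual bound at polynomial cost (Theorem 2.1). If a nearly tight penalty leaves few near-optimal inner solutions, they also give a nearly optimal policy (Theorem 2.2). If the gap and the number of solutions within four times the gap are bounded from every history, they solve the DP to any accuracy, including accuracies far below the gap (Theorem 2.3). The exponent in this last result grows with the accuracy, and we prove that it must (Proposition 3.1). None of the operation counts depends on the size of the state space or the total number of action sequences.

The proofs have two parts. A martingale argument shows that votes taken among hindsight solutions in simulated scenarios give substantial weight to any nonanticipative policy that appears on the lists. This confines the DM to a small, randomly growing search tree. We then solve the control problem on that tree in polynomial time.

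Earlier work improves dual bounds in other ways. Desai et al. (2012) optimize over a given family of penalties, and Brown and Smith (2014) exploit convexity. Chen et al. (2020), extending Chen and Glasserman (2007), iterate the dual construction and reach the optimal value within $T+1$ rounds. Each round adds a layer of conditional expectations, which they approximate by regression. Jiang et al. (2020) use sampled dual bounds to prune a tree search and prove asymptotic convergence.

Among planning methods with guarantees on arbitrary state spaces, sparse sampling (Kearns et al. 2002) and its multilevel refinements (Beck et al. 2023, Belomestny 2026) explore the full action tree. Grill et al. (2016) bound the cost of discounted planning by a measure of the near-optimal nodes of the true problem. For optimal stopping, Chen and Goldberg (2026) use a dual expansion to obtain a cost polynomial in $T$ for each fixed accuracy. The special case of Theorem 2.1 in which every action sequence is listed is polynomial in the accuracy as well. We know of no earlier complexity bound in terms of the near-optimal solutions of the inner problem.

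Several ingredients have precedents. Voting among hindsight solutions is the consensus heuristic of Bent and Van Hentenryck (2004). Allocating search effort by products of action probabilities is the principle of Levin tree search, analyzed for deterministic problems by Orseau et al. (2018). We also use heavy paths (Sleator and Tarjan 1983), multilevel sampling (Giles 2008), and the successive improvement of supersolutions found in the work of Chen and Glasserman and of Chen and Goldberg.

Section 2 presents the framework and the main results, §3 gives the lower bound, and §4 concludes. Appendix A contains the analysis of the search algorithm.

## 2. The Basic Framework and Results

### 2.1. General Framework

In period $t=0,\dots,T-1$, the DM chooses an action $a_t$ and then observes $\xi_{t+1}$. A *scenario* is $\omega=(\xi_1,\dots,\xi_T)$. Its components take values in standard Borel spaces, and its distribution does not depend on the actions. Let $\mathcal F_t=\sigma(\xi_1,\dots,\xi_t)$. The action sequence $a$ belongs to a finite set $A$ and earns $r(a,\omega)\in[0,1]$.

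A policy $\alpha$ is *nonanticipative* if $\alpha_t$ is $\mathcal F_t$-measurable. Suprema over $\alpha$ always refer to such policies, and independent randomization does not change them. The optimal value is
$$V=\sup_\alpha \mathbb E[r(\alpha)].$$
A *node* consists of a period $t$, a history $(\xi_1,\dots,\xi_t)$, and a feasible prefix $u=(a_0,\dots,a_{t-1})$. Backward induction gives a rule $\alpha^*$ that is optimal from every node.

Following BSS, an integrable penalty $z(a,\omega)$ is *dual feasible* if $\mathbb E[z(\alpha)]\le0$ for every nonanticipative $\alpha$. We call $z$ a *martingale penalty* if $z=\sum_tz_t$, where $z_t$ depends on the actions only through $a_0,\dots,a_t$ and $\mathbb E[z_t(a)\mid\mathcal F_t]=0$. The penalties of BSS's Proposition 2.2 have this form.

Write $f=r-z$. The *inner problem* maximizes $f(\cdot,\omega)$. The *regret* of a sequence $a$ that extends $u$ is
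$$\rho_u(a,\omega)=\max_{a'\text{ extending }u}f(a',\omega)-f(a,\omega).$$
Let $L(u,\omega)$ be the list of the $n$ best extensions of $u$, or all of them if there are fewer. Ties are broken by a fixed rule.

Each of the following counts as one *operation*:

- drawing a scenario conditional on a history;
- computing a list $L(u,\omega)$, with its values of $f$;
- evaluating $r(a,\omega)$;
- performing a real arithmetic step or drawing a uniform random number.

A list can be obtained from $O(nT)$ inner problems in which a prefix is fixed and some next actions are excluded (Lawler 1972).

Operation counts are expectations. To *estimate within* $\varepsilon$ means with root-mean-square error at most $\varepsilon$. Throughout, $0<\varepsilon\le1$, and $C$ denotes an absolute constant that may change between occurrences.

### 2.2. Ranked Bounds

For $n\le|A|$, let $f_{(n)}(\omega)$ be the $n$th largest value of $f(\cdot,\omega)$. The *ranked bound* of order $n$ is
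$$U_n=\sup_\alpha\mathbb E\big[\max\{f(\alpha),f_{(n)}\}\big].\tag{1}$$
Here the DM acts without foresight but is guaranteed the value of the $n$th best hindsight solution.

**PROPOSITION 2.1 (RANKED DUALITY).** *If $z$ is dual feasible, then*
$$V\le U_{|A|}\le\dots\le U_2\le U_1=\mathbb E\big[\max_af(a)\big].$$
*If $z$ is a martingale penalty, then $U_{|A|}=V$.*

PROOF. The value $f_{(n)}$ is nonincreasing in $n$. It is the maximum of $f$ for $n=1$ and the minimum for $n=|A|$. Thus $U_{|A|}=\sup_\alpha\mathbb E[r(\alpha)-z(\alpha)]$, and both claims follow. ∎

The first level is the BSS bound. Raising every unlisted value to $f_{(n)}$ leaves the $n$ best values unchanged and produces the objective in (1). Hence no smaller bound on $\sup_\alpha\mathbb E[f(\alpha)]$ follows from the lists alone. Although (1) is itself a $T$-stage stochastic DP, it is tractable.

**THEOREM 2.1 (COMPUTING RANKED BOUNDS).** *If $|f|\le D$ for a known constant $D>0$, then $U_n$ can be estimated within $\varepsilon D$ using at most $(2nT/\varepsilon)^C$ operations.*

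### 2.3. From Penalties to Policies

Complementary slackness says that, under an optimal penalty, an optimal policy solves the inner problem. It does not say which inner solutions belong to a nonanticipative policy. The next result makes that selection and allows the penalty to be imperfect.

**THEOREM 2.2 (ROUNDING).** *Let $z$ be dual feasible, with gap $\Gamma=U_1-V$, and let $\lambda>0$. Suppose that in every scenario at most $n$ sequences satisfy $\rho_\emptyset(a,\omega)\le\lambda$. Then a randomized nonanticipative policy with expected reward at least*
$$V-\Gamma/\lambda-\varepsilon$$
*can be executed using at most $(2nT/\varepsilon)^C$ operations.*

To make the loss small, Theorem 2.2 requires enumeration far beyond the gap. A fixed multiple of the gap suffices when the gap is controlled at every node. For a martingale penalty, the *gap at a node* is
$$\mathbb E\Big[\max_{a\text{ extending }u}\Big\{r(a)-\sum_{i\ge t}z_i(a)\Big\}\,\Big|\,\mathcal F_t\Big]-\mathbb E[r(\alpha^*)\mid\mathcal F_t]=\mathbb E[\rho_u(\alpha^*)\mid\mathcal F_t],\tag{2}$$
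where $\alpha^*$ continues from that node. The equality holds because earlier penalty terms are common to all extensions of $u$, while later ones have conditional mean zero under $\alpha^*$.

**THEOREM 2.3 (CLOSING THE GAP).** *Let $z$ be a martingale penalty whose gap is at most $\Gamma$ at every node. Suppose that, for every prefix $u$ and scenario $\omega$, at most $n$ extensions satisfy $\rho_u(a,\omega)\le4\Gamma$. Then, using at most*
$$(2nT)^{C\log(2/\varepsilon)}$$
*operations, one can estimate $V$ within $\varepsilon$ and execute a randomized nonanticipative policy with expected reward at least $V-\varepsilon$.*

The algorithms take $n$ as an input. They do not need to know $\Gamma$ or $\lambda$.

### 2.4. Search Guided by Hindsight

A *search problem* is a Markov decision process with the following structure. At each state the DM observes a finite *menu* of options, and each option has an observed *size* of at least one. Choosing an option of size $b$ leads to a random state whose menu has total size at most $b$. A state with an empty menu is final and pays an observed reward in $[0,1]$. The *value* of an option is the optimal expected reward after choosing it.

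**PROPOSITION 2.2 (SOLVING SEARCH PROBLEMS).** *Suppose a search problem ends within $H$ transitions and can be simulated from any option. For an option of size $b$, one can estimate its value within $\varepsilon$, and execute a policy with expected loss at most $\varepsilon$, using $(2Hb/\varepsilon)^C$ simulated transitions and arithmetic steps.*

The proof is in Appendix A. We now build a search problem from the lists. Fix a reward $y:A\times\Omega\to[0,1]$, a tolerance $\eta\in(0,1)$, and a number of *rounds* $J$. Put
$$m=2n/\eta,\qquad M=\lceil32nT^3/\eta^2\rceil,\qquad b_0=0,\qquad b_j=m(1+Tb_{j-1}).$$
Then $b_J\le(2mT)^J$.

A state records the current node, the prefix $u$ at which the current round began, a weight $w\ge1/m$, and the number $j$ of rounds left, including the current one. On entering a state in period $t<T$, we draw $M$ scenarios from the current history. We pool their lists $L(u,\cdot)$ with multiplicity and retain the sequences that extend the current prefix. The *share* of an action is the fraction of retained sequences that use it in period $t$. If none is retained, all shares are zero.

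The menu contains two kinds of options.

- **Actions.** An action is available if $w'=w\times(\text{its share})\ge1/m$. Its size is $mw'(1+(T-1-t)b_{j-1})$. Choosing it advances the DP by one period and replaces $w$ by $w'$.
- **Restart.** If $j\ge2$, there is an option of size $b_{j-1}$ that begins a new round at the same node. It resets $u$ to the current prefix and $w$ to one, and reduces $j$ by one.

States in period $T$ pay $y$. Earlier states with empty menus pay zero. The process starts with an option of size $b_J$ that begins a round at the root with $j=J$.

Because $mw\ge1$, a menu in period $t$ has total size at most $mw(1+(T-t)b_{j-1})$. This is at most the size of the option that led there. We therefore have a search problem with at most $T+J$ transitions, each requiring a number of operations polynomial in $n$, $T$ and $1/\eta$. Denote its value by $\widetilde V$.

A search policy defines a randomized nonanticipative policy for the DP: if it reaches an empty menu early, complete the action sequence arbitrarily. Since $y\ge0$, this policy earns at least the search reward. Hence
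$$\widetilde V\le\sup_\alpha\mathbb E[y(\alpha)].\tag{3}$$

Say that $\alpha$ is *blocked* in a round if, while the DM follows it, one of its actions is missing from the menu.

**LEMMA 2.1 (HINDSIGHT VOTING).** *Begin a round at any node with prefix $u$, and continue with a nonanticipative policy $\alpha$. Conditional on that node,*
$$\mathbb P\big(\alpha(\omega)\in L(u,\omega)\text{ and }\alpha\text{ is blocked}\big)\le3\eta.$$

PROOF. Follow $\alpha$ to the horizon and compute the shares in every period, whether or not it has been blocked. Write $L=L(u,\omega)$. Let $N_t$ be the $\mathcal F_t$-conditional expected number of members of $L$ that agree with $\alpha$ before period $t$. Define $N_t'$ in the same way for agreement through period $t$. Then
$$N'_t\le N_t\le n,\qquad \mathbb E[N_{t+1}\mid\mathcal F_t]=N_t',\qquad N_T=\mathbf 1\{\alpha\in L\}.$$
We exclude three events, each of probability at most $\eta$. Products below run over periods since the round began.

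The first event is that $\alpha\in L$ and $N_t'<\eta$ for some $t$. At the first such $t$, the conditional probability that $\alpha\in L$ is at most $N_t'<\eta$.

For the second, put $Z_t=N_t\prod_{i<t}(N_i/N_i')$, with $Z_t=0$ once some $N_i'$ has vanished. This is a nonnegative supermartingale that starts at or below $n$. Therefore $\mathbb P(Z_T>n/\eta)\le\eta$.

For the third, note that the share of $\alpha_t$ is a ratio of two sample means, with expectations $N_t'$ and $N_t$. The sampled counts lie in $[0,n]$, so each has variance at most $n$ times its mean. When $N_t'\ge\eta$, Chebyshev's inequality shows that each sample mean has relative error above $1/(4T)$ with probability at most $16T^2n/(M\eta)$. There are at most $2T$ such means, and the probabilities sum to at most $\eta$.

Suppose that $\alpha\in L$ and none of these events occurs. Then $\prod_t(N_t'/N_t)=1/Z_T\ge\eta/n$. The product of the shares is therefore at least
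$$\Big(1-\frac1{2T}\Big)^T\frac\eta n\ge\frac1m.$$
Weights never increase within a round, so $\alpha$ is not blocked. ∎

With $J=1$, the lemma gives
$$\widetilde V\ge\sup_\alpha\mathbb E\big[y(\alpha)\mathbf 1\{\alpha\in L(\emptyset,\omega)\}\big]-3\eta.\tag{4}$$

PROOF OF THEOREM 2.1. Take $J=1$ and $y=(f-f_{(n)})^+/(2D)$. This reward vanishes off the list and can be evaluated from it. Moreover,
$$U_n=\mathbb E[f_{(n)}]+2D\sup_\alpha\mathbb E[y(\alpha)].$$
With $\eta=\varepsilon/24$, inequalities (3) and (4) place $\widetilde V$ within $\varepsilon/8$ of the supremum. Estimate $\widetilde V$ within $\varepsilon/8$ by Proposition 2.2, and estimate $\mathbb E[f_{(n)}]$ within $\varepsilon D/2$ by a sample mean. ∎

PROOF OF THEOREM 2.2. Dual feasibility gives $\mathbb E[\rho_\emptyset(\alpha^*)]\le\Gamma$. By Markov's inequality, $\alpha^*$ is missing from the list with probability at most $\Gamma/\lambda$. Apply (4) with $y=r$ and $\eta=\varepsilon/6$, and then apply Proposition 2.2 with accuracy $\varepsilon/2$. ∎

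PROOF OF THEOREM 2.3. Take $y=r$, $\eta=1/12$, and $J=\lceil\log_2(2/\varepsilon)\rceil$. Consider the search policy that follows $\alpha^*$ and restarts whenever it is blocked. Blocking depends only on the observed history and the auxiliary simulations. A restart therefore does not change the conditional distribution of the future at the current node.

By (2) and Markov's inequality, $\alpha^*$ belongs to the list for a new round with conditional probability at least $3/4$. By Lemma 2.1, the round then reaches the horizon with conditional probability at least $1/2$. All $J$ rounds are blocked with probability at most $2^{-J}$. Together with (3), this gives
$$V-\varepsilon/2\le\widetilde V\le V.$$
Apply Proposition 2.2 with accuracy $\varepsilon/2$ and size $b_J\le(48nT)^J$. ∎

The use of blocking is essential here. The time at which $\alpha^*$ leaves a hindsight list depends on the future, so a policy could not restart at that time.

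## 3. Example: A Gap That Is Costly to Close

Theorem 2.3 cannot be improved to a bound polynomial in $n$, $T$ and $1/\varepsilon$. This remains true if computation is free, the scenario distribution is known, and one *query* reveals the whole vector $r(\cdot,\omega)$ for a scenario chosen by the algorithm.

**PROPOSITION 3.1 (LOWER BOUND).** *For each integer $J\ge2$, there is a family of DPs with $T=J^2$ that satisfies the hypotheses of Theorem 2.3 with $z=0$ and $n=e^{\Theta(J\log J)}$. Let $\varepsilon=8^{-J}/(50(T+1))$. Any algorithm that estimates $V$ within $\varepsilon$ throughout this family makes, on some member, at least*
$$2^T/4=n^{\Omega(\log(1/\varepsilon)/\log\log(1/\varepsilon))}$$
*queries in expectation.*

We prove this in the rest of the section. The construction hides whether a coin is tossed before or after a decision. Its recursive form is in the spirit of the round separations of Aiello et al. (1990).

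### 3.1. The Model

Let $\delta=1/(100T)$. Each period has $k=8\lceil\delta^{-1}\ln(1/\delta)\rceil$ actions. The observations are independent and uniform on $N=\lceil k/\delta^2\rceil$ values.

We generate an instance by assigning a bit to every node, starting from a given root bit. At each node, and independently for each action, we use coins that show 1 with probability $\delta$.

- If the node's bit is 1, one coin determines the bits of all $N$ successors under that action.
- If the node's bit is 0, each successor receives its own coin.

The bits are then fixed. Let $V^{\mathrm{bit}}$ be the optimal value when the reward is the terminal bit.

At a node with bit 1, some action leads only to bits 1, except with probability $(1-\delta)^k\le\delta$. Thus $\mathbb E[1-V^{\mathrm{bit}}]\le T\delta=0.01$ when the root bit is 1.

At a node with bit 0, the value of each action is an average of $N$ independent variables in $[0,1]$. Their mean exceeds the expected value of a successor with bit 0 by at most $\delta$. Maximizing over actions adds at most $\sqrt{k/N}\le\delta$ in expectation. Thus $\mathbb E[V^{\mathrm{bit}}]\le0.02$ when the root bit is 0. By Markov's inequality, with probability at least $0.92$ in either case,
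$$|V^{\mathrm{bit}}-\text{root bit}|\le1/4.\tag{5}$$

Now divide the horizon into $J$ blocks of $J$ periods. The game starts *live*. After each of the first $J-1$ blocks, an independent uniform residue modulo 8 is also revealed. If the game is live and the block's last action has this residue, the DM pays 1 and the game stays live. Otherwise the game is over, and from then on every action other than action 1 costs 1. If the game is live at the horizon, the DM receives $1/20$ times the terminal bit. To obtain $r\in[0,1]$, add $T$ to the total and divide by $T+1$.

The expected payments while the game is live do not depend on the policy. Given a policy and the other observations, exactly one sequence of residues keeps the game live, and the actions along it form a nonanticipative policy for the bit problem. Every policy for the bit problem arises in this way. Consequently,
$$V=c_J+\frac{8^{1-J}}{20(T+1)}V^{\mathrm{bit}}=c_J+20\varepsilon V^{\mathrm{bit}},\tag{6}$$
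where $c_J$ is a known constant.

### 3.2. The Information Relaxation

We work in the units before rescaling. From any node, a DM with perfect information can avoid all further payments and can gain at most $1/20$. A nonanticipative DM can limit expected further payments to $\sum_{i\ge1}8^{-i}=1/7$. The gap is therefore at most $\Gamma=1/5$ at every node.

A continuation with a further payment has regret at least $19/20>4\Gamma$. A continuation without one has free choices only in the current block. The hypotheses of Theorem 2.3 thus hold with $n=k^J$.

### 3.3. The Number of Queries

Fix a node in period $t$ and a set of fewer than $2^{T-t}$ scenarios extending its history. We claim that the joint distribution of all terminal bits below the node, in these scenarios, does not depend on the node's bit.

For $t=T$ the set is empty. For $t<T$, different actions have independent subtrees, so fix one action and group the scenarios by their next observation. At most one group has $2^{T-t-1}$ or more members. Given the successor bits, the groups are independent. By induction, the distribution for each smaller group does not depend on its successor bit. The one remaining bit, if there is one, equals 1 with probability $\delta$ under both rules. This proves the claim.

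It follows that every transcript of fewer than $2^T$ queries has the same probability under the two root bits, even when the queries are adaptive. Such a transcript identifies a uniformly chosen root bit with probability at most $1/2$.

On the other hand, an estimate within $\varepsilon$ has error below $5\varepsilon$ with probability at least $0.96$. By (5) and (6), it identifies the root bit with probability at least $0.88$. If its expected number of queries were below $2^T/4$ on every instance, stopping it before query $2^T$ would leave a success probability of at least $0.63$. This contradiction proves Proposition 3.1. ∎

## 4. Conclusions

These results give a second measure of the quality of a penalty. Besides the size of the gap, one can ask how many inner solutions lie within a small multiple of it. When that number is small from every node, the inner solver can be turned into a solver for the stochastic problem. Without any such condition, ranked solutions still give valid bounds that are at least as tight as the usual one.

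The results concern complexity, and we do not propose the algorithms for direct use: the absolute exponents in Appendix A are very large. Moreover, when small duality gaps accumulate over many periods, $n$ can be exponential in $T$. It remains open whether the exponents can be made moderate, whether the exponent of $T$ in Theorem 2.3 must grow with the accuracy, and whether the factor $\log\log(1/\varepsilon)$ between the upper and lower bounds can be removed.

## Appendix A. Proof of Proposition 2.2

### A.1. Reduction to Stopping

Fix an option of size $b$. We form a Markov chain $(X_t)$, whose states record their history, with a payoff $g$.

The initial state has payoff zero. The chain then takes the given option and thereafter always takes a largest option on the menu. Before doing so, it visits the other options on that menu one at a time. These states are called *offers*, and the payoff of an offer is the value of its option. The chain terminates at a final state of the search problem, whose payoff is its reward.

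Every offer has size at most $b/2$, and the sizes of the offers on a path sum to at most $b$. A path therefore has at most $b+2$ states. We call the initial and terminal states *plain*; their payoffs are known exactly.

Let $P$ be the transition operator. Define $v=\max\{g,Pv\}$, with $v=g$ at terminal states. Then $v(X_t)$ is a supermartingale, and $v(X_0)$ is the value we seek.

One unit of *cost* is a step of such a chain together with a constant amount of arithmetic. A step requires at most $H$ transitions, each with a menu of at most $b$ options. We prove that, for absolute constants $K,\gamma,p$,
$$\text{an option of size }b\text{ can be valued within }\varepsilon\text{ at cost }Kb^\gamma\varepsilon^{-p}.\tag{A1}$$
The proof is by induction on $\lfloor\log_2b\rfloor$, so we may use (A1) to estimate $g$ at offers. If $b<2$, there are no offers and no induction hypothesis is needed.

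The policy claim follows from (A1). At each menu, estimate every option within $\varepsilon/(2H\sqrt b)$ and choose the largest estimate. The expected maximum error is at most $\varepsilon/(2H)$, so the expected loss per decision is at most $\varepsilon/H$.

### A.2. Levels, Densities, and Selectors

A *routine* is a randomized procedure whose input is a state. Different calls use independent randomness. We write $\operatorname{cost}(S)$ for the expected cost of a routine $S$, viewed as a function of the state. Stopping times may use independent randomization and the results of calls made so far, and they never exceed the terminal time.

For a function $\phi\ge0$ and $\Delta>0$, the *density* $\|\phi\|_\Delta$ is the least number such that
$$\mathbb E_x\sum_{t\le\tau}\phi(X_t)\le\|\phi\|_\Delta\Big(1+\frac{v(x)-\mathbb E_xv(X_\tau)}\Delta\Big)$$
for every starting state $x$ and stopping time $\tau$. Density is subadditive in $\phi$ and nondecreasing in $\Delta$. It is at most the supremum of the sum of $\phi$ along a path.

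A *level of accuracy* $\Delta$ consists of a function $h$ and a routine $\mathsf{Mark}$ with the following properties.

1. The error $e=h-v$ satisfies $0\le e\le\Delta$.
2. At nonterminal states, $c=h-Ph\ge0$, and $\mathsf{Mark}$ returns $\hat c\in\{0,\Delta,2\Delta,\dots\}$ with mean $c$ and variance at most $2\Delta c$.

A visit is *marked* if $\hat c>0$ or the state is terminal. Let $\kappa(x)$ be the probability of a mark. The *slack* is $s=h-g\ge e$. For every stopping time,
$$h(x)=\mathbb E_x\Big[\sum_{t<\tau}c(X_t)+h(X_\tau)\Big].\tag{A2}$$

**LEMMA A.1 (MARKS).**

*(i) Suppose that, at each state, a run either ends for a reason independent of the mark there, or inspects the mark and ends if the visit is marked. If $\nu$ is its ending time, then*
$$\mathbb E_x\sum_{t<\nu}c(X_t)\le2\Delta\,\mathbb P_x(\text{the run ends on an inspected mark}).$$

*(ii) For every stopping time, $\mathbb E_x\sum_{t<\tau}\kappa(X_t)\le1+(v(x)-\mathbb E_xv(X_\tau))/\Delta$. In particular, $\|\kappa\|_\Delta\le2$.*

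*(iii) If $\zeta$ is the first marked time, then $\mathbb E_x\sum_{t\le\zeta}\phi(X_t)\le4\|\phi\|_\Delta$.*

PROOF. At a nonterminal state, the Cauchy–Schwarz inequality gives $c^2\le\kappa(c^2+2\Delta c)$. Thus $c(1-\kappa)\le2\Delta\kappa$, and summing over inspections proves (i). Since $\hat c$ is a multiple of $\Delta$, we have $\kappa\le c/\Delta$ at nonterminal states, so (ii) follows from (A2). Finally, (i) and (A2) give $v(x)-\mathbb E_xv(X_\zeta)\le3\Delta$, which proves (iii). ∎

A *selector* $S$ is a routine that accepts or rejects a state and always accepts plain states. Let $q$ be its acceptance probability. Let $v^S$ be the optimal value when stopping is allowed only at accepted visits:
$$v^S=q\max\{g,Pv^S\}+(1-q)Pv^S,$$
with $v^S=g$ at terminal states. The *loss* of $S$ is $\sup_x(v(x)-v^S(x))$. An optimal stopping time $\tau$ for this restricted problem depends only on the path and the answers of $S$. By (A2),
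$$h(x)-v^S(x)=\mathbb E_x\Big[\sum_{t<\tau}c(X_t)+s(X_\tau)\Big].\tag{A3}$$

### A.3. Improving a Level

Suppose $S$ has loss at most $\Delta/100$ and $\|q\|_\Delta\le Q$, where $Q\ge1$. Put $\sigma=\Delta/(100\sqrt Q)$.

The routine $\mathsf{Test}$ calls $S$ and, if $S$ accepts, estimates the slack within $\sigma$. It *passes* if $S$ accepts and the estimate is at most $\Delta/2$.

A *lookahead* from $x$ simulates the chain. At each state it returns 0 if $\mathsf{Test}$ passes. Otherwise it returns 1 if the visit is marked, and moves on if not. Let $\psi(x)$ be its mean output, and put
$$\Lambda=\|1+\operatorname{cost}(\mathsf{Mark})+\operatorname{cost}(\mathsf{Test})\|_\Delta.$$
By Lemma A.1(iii), a lookahead costs at most $4\Lambda$ from any state.

**LEMMA A.2 (REFINEMENT).** *The function $h'=h-\Delta\psi/2+\Delta/50$ belongs to a level of accuracy $\Delta'=0.95\Delta$ whose marking routine satisfies $\|\operatorname{cost}(\mathsf{Mark}')\|_{\Delta'}\le CQ\Lambda$.*

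PROOF. Let $\tau$ be optimal for $S$, using the calls made inside $\mathsf{Test}$. A lookahead can return 1 only if a mark occurs before $\tau$ or the slack estimate at $\tau$ exceeds $\Delta/2$. Using $\kappa\le c/\Delta$, Markov's inequality, and (A3),
$$\frac\Delta2\psi(x)\le\mathbb E_x\Big[\sum_{t<\tau}c(X_t)+s(X_\tau)\Big]+\sigma\le e(x)+\frac\Delta{50}.$$
Hence $h'\ge v$.

Next let $\nu$ be the ending time of the lookahead. By (A2) and the supermartingale property of $v$,
$$e(x)\le\mathbb E_x\Big[\sum_{t<\nu}c(X_t)+e(X_\nu)\Big].$$
The sum has mean at most $2\Delta\psi(x)$ by Lemma A.1(i). If the output is 1, then $e(X_\nu)\le\Delta$. If it is 0, then $e(X_\nu)$ is at most $\Delta/2$ plus the absolute error of the last slack estimate. By Lemma A.1(iii), the squared errors of all slack estimates in the lookahead have expected sum at most $4Q\sigma^2$. Therefore
$$e\le3\Delta\psi+\Delta/2+2\sigma\sqrt Q=3\Delta\psi+0.52\Delta.$$
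It follows that $h'-v\le\frac56e+\frac{0.52}6\Delta+0.02\Delta\le0.94\Delta$.

To construct $\mathsf{Mark}'$ at a nonterminal state, draw $\hat c$ and call $\mathsf{Test}$ independently. Let $F$ be the output of a lookahead from a simulated successor, and set
$$Y=\begin{cases}\Delta F/2&\text{if the test passes},\\-\Delta(1-F)/2&\text{if it does not pass and }\hat c>0,\\0&\text{otherwise}.\end{cases}$$
Here $2Y/\Delta$ is $F$ minus the output of the corresponding lookahead from the current state. Thus $\hat c+Y$ has mean
$$c+\Delta(P\psi-\psi)/2=h'-Ph'=c'.$$

In every case, $\hat c+Y\ge\hat c/2$ and $|Y|\le\min\{\Delta/2,\hat c+Y\}$. Consequently $c'\ge c/2\ge0$, and
$$\operatorname{Var}(\hat c+Y)\le2\operatorname{Var}(\hat c)+2\mathbb E[Y^2]\le4\Delta c+\Delta c'\le9\Delta c'.$$
Average ten independent copies, and round the result without bias to an adjacent multiple of $\Delta'$. Rounding adds at most $\Delta'c'$ to the variance, so the total variance is at most $2\Delta'c'$.

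Finally, $F$ need be simulated only with probability at most $q+\kappa$, which has density at most $Q+2$. This gives the cost bound. ∎

### A.4. Thinning a Selector

To use Lemma A.2 cheaply, we need a selector of constant density. We obtain one by rejecting a visit when a visit with similar slack is very likely to follow before the next mark.

Fix a level, a selector $S$, an integer $R\ge2$, and $\sigma>0$. Also fix a set of *protected* states that includes the plain states and has at most $N$ members on any path.

The routine $\mathsf{Label}$ calls $S$. If $S$ accepts an unprotected state, the routine estimates the slack within $\sigma$, clips the estimate to a number $\hat s\in[0,2\Delta]$, and returns $\lfloor R\hat s/\Delta\rfloor$. Otherwise it returns no label. There are $2R+1$ possible labels.

A *probe* for label $\beta$ from $x$ first draws a mark at $x$ and *fails* if the visit is marked. It then simulates the chain. At each later state it *succeeds* if the label is $\beta$, and otherwise fails if the visit is marked. Let $\theta(x,\beta)$ be its failure probability.

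The new selector $S'$ draws a mark and a label. If there is a label, it runs $R$ independent probes for that label. It accepts if the state is protected, the visit is marked, or some probe fails.

**LEMMA A.3 (THINNING).** *Suppose $S$ has loss at most $\ell$ and $\|q\|_\Delta\le Q$, where $Q\ge1$. Suppose also that*
$$\ell':=\ell+5\Delta/R+4\sigma\sqrt Q\le\Delta.$$
*Then $S'$ has loss at most $\ell'$. Moreover, with $\phi=1+\operatorname{cost}(\mathsf{Mark})+\operatorname{cost}(\mathsf{Label})$,*
$$\|q'\|_\Delta\le6R^2+N,\qquad\|\operatorname{cost}(S')\|_\Delta\le30R^2\|\phi\|_\Delta.$$

PROOF. *Loss.* We use backward induction, assuming the loss bound at all states later than $x$. Put $W=\max\{g,Pv^{S'}\}$, with $W=g$ at terminal states. At $x$ and all later states we have $v-W\le\ell'\le\Delta$, and hence
$$h-W\le\bar s:=\min\{s,2\Delta\}.$$
Any stopping time $\nu$ that ends at a visit accepted by $S'$ satisfies $v^{S'}(x)\ge\mathbb E_xW(X_\nu)$.

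Let $\tau$ be optimal for $S$, using the calls made inside $\mathsf{Label}$ on the main path. If $X_\tau$ is protected, set $\nu=\tau$. Otherwise the visit has a label $\beta$. At this visit, and at each later visit labeled $\beta$, end the run if one of the $R$ probes fails. At every visit from $\tau$ on where the run has not ended in this way, inspect the mark and end if it is present. Call the latter ending an *interruption*. Both endings occur at visits accepted by $S'$. Let $\nu$ be the ending time. By (A2) and (A3),
$$v^S(x)-v^{S'}(x)\le\mathbb E_x\Big[\sum_{\tau\le t<\nu}c(X_t)+\bar s(X_\nu)-\bar s(X_\tau)\Big].\tag{A4}$$

Consider a visit labeled $\beta$ in this run, and write $\theta$ for the failure probability of a probe there. The probes end the run with probability $1-(1-\theta)^R$. Otherwise the main path continues like a further independent probe. The probability of an interruption before the next visit labeled $\beta$ is therefore
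$$\theta(1-\theta)^R\le\frac{1-(1-\theta)^R}R.$$
Summing over these visits shows that an interruption has probability at most $1/R$. By Lemma A.1(i), the sum in (A4) has mean at most $2\Delta/R$. Interruptions contribute at most another $2\Delta/R$ through $\bar s(X_\nu)$.

Without an interruption, the labels at $\tau$ and $\nu$ agree. Then $\bar s(X_\nu)-\bar s(X_\tau)$ is at most $\Delta/R$ plus two absolute estimation errors. The error at $\tau$ has mean at most $\sigma$, because $\tau$ does not depend on the estimates. The run ends no later than the first mark at or after $\tau$. By Lemma A.1(iii), its squared errors have expected sum at most $(1+4Q)\sigma^2$. The two errors thus contribute at most $\sigma+\sigma\sqrt{1+4Q}\le4\sigma\sqrt Q$. This proves the loss bound.

*Acceptance density.* Let $\pi_\beta(x)$ be the probability of label $\beta$. At unprotected states,
$$q'\le\kappa+R\sum_\beta\pi_\beta\,\theta(\cdot,\beta).$$
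Now let $\tau$ be any stopping time, and draw auxiliary labels and marks independently along the entire path. Call a visit labeled $\beta$ *last* if no later visit has that label up to and including the first mark at or after it. Then $\mathbb E_x\sum_{t\le\tau}\pi_\beta(X_t)\theta(X_t,\beta)$ is the expected number of last visits up to time $\tau$.

Distinct last visits have distinct associated marks, and all but one of these marks occur before $\tau$. By Lemma A.1(ii), $\|\pi_\beta\,\theta(\cdot,\beta)\|_\Delta\le2$. Hence
$$\|q'\|_\Delta\le N+2+2R(2R+1)\le N+6R^2.$$

*Cost.* On the same auxiliary path, the stretch from a visit labeled $\beta$ to the next such visit or mark has the distribution of a probe. For fixed $\beta$, these stretches cover each time at most twice. Those starting by time $\tau$ end by the first mark at or after $\tau$. By the definition of density and Lemma A.1(iii), their expected total cost is at most
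$$2\|\phi\|_\Delta\Big(5+\frac{v(x)-\mathbb E_xv(X_\tau)}\Delta\Big).$$
Summing over labels and probes gives $\|\operatorname{cost}(S')\|_\Delta\le(1+10R(2R+1))\|\phi\|_\Delta\le30R^2\|\phi\|_\Delta$. ∎

### A.5. The Recursion and Its Cost

Put $\Delta_k=0.95^k$. Level 0 has $h_0=1$ and $\hat c=0$. Suppose levels $0,\dots,k$ have been constructed, with lookahead means $\psi_l$ and cost densities $\Lambda_l$ for $l<k$.

**Estimating slacks.** For $j\le k$,
$$h_j=1+\sum_{l<j}\big(\Delta_l/50-\Delta_l\psi_l/2\big).$$
Given $\sigma\le\Delta_j$, estimate each $\psi_l$ by $\lceil8(\Delta_l/\sigma)^3\rceil$ lookaheads. The resulting estimate of $h_j$ is unbiased, with variance at most $(\sigma^2/128)\sum_{l<j}\sigma/\Delta_l\le\sigma^2/4$. From any state, its cost is at most
$$C+C\sum_{l<j}(\Delta_l/\sigma)^3\Lambda_l.\tag{A5}$$
Estimating $g$ within $\sigma/2$ by the induction hypothesis then gives the slack within $\sigma$.

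**Constructing the selector.** For $i\ge0$, put
$$B_i=2^{2^i},\qquad R_i=1000B_i^2,\qquad Q_i=7R_i^2,\qquad\sigma_i=\frac{\Delta_k}{800B_i\sqrt{Q_{i+1}}}.$$
Let $I$ be the least index with $B_I\ge b$. Let $j_i\le k$ be the least nonnegative index with $\Delta_{j_i}\le B_i\Delta_k$.

The selector $S_I$ accepts every state, so its acceptance density is at most $b+2\le Q_I$. For $i=I-1,\dots,0$, obtain $S_i$ by thinning $S_{i+1}$ at level $j_i$, with parameters $R_i$ and $\sigma_i$. At this stage, protect the plain states and all offers of size at least $b/B_i$. A path has at most $B_i+2$ protected states.

Since $\Delta_{j_i}\le\Delta_{j_{i+1}}$, density bounds from one stage remain valid at the next. By Lemma A.3, $S_i$ has acceptance density at most $Q_i$ at scale $\Delta_{j_i}$, and stage $i$ adds at most $\Delta_k/(100B_i)$ to the loss. The total loss is at most $\Delta_k/100$, which also verifies the hypothesis $\ell'\le\Delta_{j_i}$ at every stage.

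Thus $S_0$ satisfies the requirements of §A.3 with the absolute constant $Q_0$. We use it in $\mathsf{Test}$ at level $k$, and Lemma A.2 supplies level $k+1$.

**Bounding the cost.** Below, $C_p$ denotes a constant that depends only on $p$. Neither $C$ nor $C_p$ depends on $K$ or $\gamma$.

Write $G_i=\|\operatorname{cost}(S_i)\|_{\Delta_{j_i}}$. We have $Q_{i+1}\le CB_i^8$ and $1/\sigma_i\le CB_i^5/\Delta_k$. Along any path, the $\gamma$th powers of the sizes of the offers unprotected at stage $i$ sum to at most $b^\gamma B_i^{1-\gamma}$. Lemma A.3, (A5), and the induction hypothesis give $G_I\le Cb$ and
$$G_i\le30R_i^2\Big(G_{i+1}+Cb+CB_i^{23}\sum_{l<j_i}\Big(\frac{\Delta_l}{\Delta_k}\Big)^3\Lambda_l+C_pKb^\gamma B_i^{5p+1-\gamma}\Delta_k^{-p}\Big).\tag{A6}$$
The cost of marking at level $j_i$ is included here: its density is at most $C\Lambda_{j_i-1}$ by Lemma A.2, or at most $Cb$ if $j_i=0$.

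We expand (A6) using three facts:

- $\prod_{i'\le i}30R_{i'}^2\le(3\cdot10^7)^{i+1}B_i^8\le CB_i^9$;
- $B_i<b$ when $i<I$;
- $B_i<\Delta_l/\Delta_k$ when $l<j_i$.

For $\gamma\ge5p+11$, the resulting sums over $i$ are at most twice their largest terms.

The rest of $\mathsf{Test}$ at level $k$ estimates slacks within a constant multiple of $\Delta_k$, at visits of density at most $Q_0$. Every offer has size at most $b/2$, so the estimates of $g$ in this step have cost density at most $C_p2^{-\gamma}Kb^\gamma\Delta_k^{-p}$. Adding these costs and the cost of marking, we obtain
$$\Lambda_k\le C_1\sum_{l<k}\Big(\frac{\Delta_l}{\Delta_k}\Big)^{35}\Lambda_l+E\Delta_k^{-p},\qquad E=C_1b^{10}+C_p2^{-\gamma}Kb^\gamma,\tag{A7}$$
where $C_1$ is absolute.

Choose $p>35$ so large that $C_1\sum_{i\ge1}0.95^{(p-35)i}\le1/2$. Induction on $k$ in (A7) then gives $\Lambda_k\le2E\Delta_k^{-p}$.

Take the least $k$ with $\Delta_k\le\varepsilon/2$, and estimate $h_k(X_0)$ as above with $\sigma=\Delta_k$. This estimates $v(X_0)$ within $\varepsilon$. By (A5), the cost is at most
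$$C_p'\big(b^{10}+2^{-\gamma}Kb^\gamma\big)\varepsilon^{-p},$$
where $C_p'$ depends only on $p$. Choose $\gamma\ge5p+11$ with $C_p'2^{-\gamma}\le1/2$, and then take $K=2C_p'$. This proves (A1) and Proposition 2.2. ∎
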